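\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\newcommand{\HH}{\mathcal H}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\e}{\epsilon}

\begin{document}
\begin{frontmatter}

\title{Lipschitz stability of canonical Jordan bases of bounded $H$-selfadjoint operators: a classification in separable Krein spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Canonical Jordan bases of an $H$-selfadjoint matrix are Lipschitz stable under small perturbations that keep its similarity class. This is due to Bella, Olshevsky and Prasad for FO bases, and to Dogruer Akgul, Minenkova and Olshevsky for the FOCS and RC bases of real matrices. We determine all bounded $H$-selfadjoint operators on a separable real or complex Hilbert space that have this stability property. We also solve the problem for perturbations that keep the sign characteristic as well, and so find all bounded selfadjoint operators on a separable Krein space whose unitary orbit has a local cross section. In both problems mere continuity already forces the existence of a canonical Jordan basis and a Lipschitz bound. The answers depend on the signs and the parities of the Jordan blocks.
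\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{$H$-selfadjoint operators and the affiliation relation}

All operators in this paper are bounded. An invertible selfadjoint operator $H$ on a complex Hilbert space $\HH$ turns $\HH$ into a Krein space with the {\bf indefinite inner product} $[x,y]=\langle Hx,y\rangle$. If $HA=A^*H$, then $A$ is {\bf $H$-selfadjoint}, and we call $\bA=(A,H)$ a {\bf pair}. For an invertible $S$ put
$$\bA\cdot S=(S^{-1}AS,\;S^*HS).$$
The pairs $\bA$ and $\bA\cdot S$ are called {\bf affiliated}. In the {\bf real case} $\HH$ is the complexification of a real Hilbert space, and all pairs, perturbations and affiliations are required to commute with the conjugation $x\mapsto\overline x$.

\subsection{FO, FOCS and RC bases}

Let $J_k(\lambda)$ be the $k\times k$ Jordan block, and let $\widetilde I_k$ be the $k\times k$ sip matrix, with ones on the antidiagonal and zeros elsewhere. Every pair of matrices is affiliated with a direct sum of the {\bf blocks}
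\begin{equation}\label{blocks}
(J_k(\lambda),\e\widetilde I_k),\ \ \lambda\in\mathbb R,\ \e=\pm1,
\qquad
(J_k(\lambda)\oplus J_k(\overline\lambda),\widetilde I_{2k}),\ \ \lambda\notin\mathbb R,
\end{equation}
see \cite{GLR}. We call $k$ the size of the block. When a real $\lambda$ is fixed, the first block is denoted by $k^\e$.

A {\bf canonical form} is an orthogonal sum of finitely many different blocks \eqref{blocks}, each repeated finitely or infinitely often. If $\bA\cdot T$ is a canonical form, then the columns of $T$ form a Riesz basis of Jordan chains. We call it a {\bf canonical basis}; it is a flipped orthogonal (FO) basis in the sense of \cite{BOP}. In the real case the chains at real eigenvalues are taken real, and those at $\lambda$ and $\overline\lambda$ conjugate to each other. This is the FOCS basis of \cite{DMO1}. The $\gamma$-FOCS and real canonical (RC) bases are obtained from it by fixed block diagonal changes of coordinates, see \cite[Section 5]{DMO2}.

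For a fixed real eigenvalue, $m(k^\e)$ denotes the multiplicity of $k^\e$. A block or a size is {\bf essential} at an eigenvalue if it occurs there infinitely often.

\subsection{Lipschitz stability of canonical bases}

Fix a pair $\bA_0=(A_0,H_0)$, and for another pair $\bA$ put
$$\theta=\|A-A_0\|+\|H-H_0\|.$$
For matrices, the theorems of \cite{BOP} and \cite{DMO2} amount to the following. If $A$ is similar to $A_0$ and $\theta$ is small, then there is an $S$ such that
\begin{equation}\label{lip}
\bA\cdot S=\bA_0,\qquad \|S-I\|\le K\theta,
\end{equation}
where $K$ depends only on $\bA_0$. Indeed, if $T_0$ gives an FO, $\gamma$-FOCS or RC basis of $\bA_0$, then $T=ST_0$ gives a nearby basis of the same kind for $\bA$, and conversely one takes $S=TT_0^{-1}$. Related matrix results are in \cite{R06,R11}.

{\it Does \eqref{lip} hold for operators?} Not always. Let
$$\bD_t=\left(\begin{bmatrix}0&t\\0&0\end{bmatrix},\begin{bmatrix}0&1\\1&0\end{bmatrix}\right),\qquad
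\bA_t=\bD_t\oplus\bD_0^{(\infty)}\oplus\bD_1^{(\infty)},\qquad t\ge0,$$
where $(\infty)$ denotes countably many copies. All $\bA_t$ are affiliated, since each consists of the essential blocks $1^+,1^-,2^+$. But $A_t$ has the singular value $t$, whereas the nonzero singular values of $SA_0S^{-1}$ stay away from $0$ for $S$ near $I$.

\begin{definition}{\bf (Stable pairs)}
The pair $\bA_0$ is {\bf similarity stable} if for every $\kappa>0$ there is $\delta>0$ with the following property: each pair $\bA$ with $\theta<\delta$ and $A$ similar to $A_0$ satisfies $\bA\cdot S=\bA_0$ for some $S$ with $\|S-I\|<\kappa$. It is {\bf affiliation stable} if this is required only of pairs $\bA$ affiliated with $\bA_0$.
\end{definition}

The definition assumes neither a canonical basis nor a rate. For $H$ near $H_0$ the operator $S=(H_0^{-1}H)^{-1/2}$ satisfies $S^*HS=H_0$, so it suffices to test $H=H_0$. Thus affiliation stability says that $U\mapsto U^{-1}A_0U$ is an open map from the unitary group of the Krein space onto the orbit of $A_0$.

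Two problems of this kind were solved for Hilbert spaces. Deckard and Fialkow \cite{DF} found the operators whose unitary orbit has a local cross section; the selfadjoint ones are those with finite spectrum. Fialkow and Herrero found those whose similarity orbit has one, see \cite[Chapter 16]{AFHV}. They are similar to Jordan operators with at most one essential size at each eigenvalue. In Krein spaces, cross sections for selfadjoint and normal projections were constructed in \cite{CMM}. We know of no earlier classification for Krein spaces.

{\it Is the Fialkow--Herrero condition still the answer?} It is not. If the blocks $1^-$ are removed from $\bA_0$ in the example, the pair becomes stable in both senses, although two sizes remain essential.

\subsection{Main results and the structure of the paper}

\subsubsection{Perturbations that keep the affiliation class}

Call a finite set of positive integers {\bf admissible} if it is empty or if the parities of its elements, read in increasing order, form one of the words
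$$o,\quad e,\quad oo,\quad oe,\quad eo,\quad ooe\qquad(o=\text{odd},\ e=\text{even}).$$

\begin{definition}{\bf (Rigid sets)}
Let $\Sigma$ be a finite set of blocks $k^\e$. We allow the signs of all blocks of odd size to be reversed, and independently those of all blocks of even size. The set $\Sigma$ is {\bf rigid} if this can be done so that the set $L$ of sizes of negative blocks is admissible, the set $U$ of sizes of positive blocks satisfies $l\le u$ for all $l\in L$, $u\in U$, and one of the following holds.
\begin{itemize}
\item[(R1)] $U$ has at most one element.
\item[(R2)] $U=\{b,b+1\}$ and $L\ne\emptyset$; the number $a=\max L$ is at least $2$ and has the parity of $b$; and $a-l$ is odd and at least $3$ for every other $l\in L$.
\end{itemize}
\end{definition}

\begin{theorem}{\bf (Affiliation stability)}\label{main1}
For a real or complex pair $\bA_0$ on a separable Hilbert space the following are equivalent.
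\begin{itemize}
\item[(a)] $\bA_0$ is affiliation stable.
\item[(b)] There are $K,\delta>0$ such that \eqref{lip} holds for every pair $\bA$ affiliated with $\bA_0$ with $\theta<\delta$, and $S$ can be chosen to depend continuously on $\bA$.
\item[(c)] $\bA_0$ has a canonical basis, each nonreal eigenvalue has at most one essential size, and the essential blocks at each real eigenvalue form a rigid set.
\end{itemize}
\end{theorem}

For instance, $\{2^-,4^+\}$ is rigid and $\{2^+,4^+\}$ is not. The set $\{2^+,2^-,3^+\}$ is rigid. So is $\{1^-,3^-,6^-,8^+,9^+\}$, and five is the largest possible number of sizes.

The set $\{2^+,2^-,5^+\}$ is not rigid, and this cannot be detected with matrices. Two sufficiently close pairs of matrices built from these three blocks have the same Jordan form, because the signature of $H$ counts the blocks $5^+$.

\subsubsection{Perturbations that keep the similarity class}

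Here the blocks of finite multiplicity also matter. For $j\ge0$ let $r_j^\pm(k^\e)$ be the number of positive, respectively negative, eigenvalues of $\e\widetilde I_kJ_k(0)^j$, that is,
\begin{equation}\label{r}
r_j^\pm(k^\e)=\#\{i:\ j<i\le k,\ (-1)^{k-i}\e=\pm1\}.
\end{equation}
We extend $r_j^\pm$ linearly to finitely supported integer functions $v$ on the set of blocks. An {\bf exchange} at a real eigenvalue is such a function $v\ne0$ with $v\ge-m$, with $v(k^+)+v(k^-)=0$ for every size $k$ that is not essential, and with
\begin{equation}\label{order}
r_0^\pm(v)=0,\qquad r_j^\pm(v)\ge0\quad(j\ge1).
\end{equation}

\begin{theorem}{\bf (Similarity stability)}\label{main2}
For a real or complex pair $\bA_0$ on a separable Hilbert space the following are equivalent.
\begin{itemize}
\item[(a)] $\bA_0$ is similarity stable.
\item[(b)] There are $K,\delta>0$ such that \eqref{lip} holds for every pair $\bA$ with $A$ similar to $A_0$ and $\theta<\delta$.
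\item[(c)] $\bA_0$ has a canonical basis, and each nonreal eigenvalue has at most one essential size. At each real eigenvalue the essential sizes form an admissible set, all essential blocks below the largest essential size have the same sign, and there is no exchange.
\end{itemize}
\end{theorem}

So (c) describes exactly the operators for which the stability theorems for FO, $\gamma$-FOCS and RC bases remain true. For example, take infinitely many blocks $3^+$, infinitely many blocks $4^+$, and $s<\infty$ blocks $3^-$. By \eqref{order} an exchange removes $t>0$ blocks of each of $3^+$ and $3^-$, with $6t$ divisible by $4$. For $t=2$ one can replace them by $4^+,4^+,4^-$. Hence this pair is similarity stable if and only if $s\le1$.

In both theorems $K$ and $\delta$ depend only on the eigenvalues, the largest block size, and $\|T_0\|$, $\|T_0^{-1}\|$ for a canonical basis $T_0$. In particular, for matrices they do not depend on the dimension.

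\subsubsection{The structure of the paper}

Section 2 constructs canonical bases and shows how to split off blocks from a perturbed pair. Section 3 proves that a stable pair has a canonical basis. Section 4 constructs destabilizing perturbations and completes (a)$\Rightarrow$(c). Section 5, the core of the paper, treats rigid sets; positivity arguments replace there the dimension counts used for matrices. Section 6 proves (c)$\Rightarrow$(b). The implications (b)$\Rightarrow$(a) are trivial.

\section{Canonical Bases and Forms}

\subsection{Nilpotent models}

An algebraic pair is affiliated with the direct sum of its restrictions to the spectral subspaces of the sets $\{\lambda,\overline\lambda\}$. On each of them we replace $A$ by its nilpotent part. For $\lambda\notin\mathbb R$ the resulting pair is {\bf graded}: it acts on $\HH_\lambda\oplus\HH_{\overline\lambda}$, the operator $A$ commutes with $\Gamma=I\oplus(-I)$, and $H$ anticommutes with $\Gamma$. Affiliations of graded pairs must commute with $\Gamma$. All constructions in this section respect the grading and the conjugation when these are present.

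A {\bf model} is a pair
$$\bigoplus_{k=1}^n\big(J_k(0)\otimes I_{M_k},\ \widetilde I_k\otimes E_k\big),$$
where $E_k$ is a selfadjoint unitary operator on a Hilbert space $M_k$, possibly zero. We identify $M_k$ with the last coordinate of its summand and call its elements {\bf generators}.

We say that an ungraded pair {\bf has a block $k^\e$} if $A^kg=0$ and $\e[A^{k-1}g,g]>0$ for some $g$. In a model, $m(k^\pm)$ are the positive and negative indices of the form $[A^{k-1}x,x]$ on $\ker A^k$. So multiplicities are invariant under affiliation and additive under direct sums.

\begin{proposition}{\bf (Existence of a canonical basis)}\label{exist}
A pair has a canonical basis if and only if $A$ is algebraic and $p(A)$ has closed range for every real polynomial $p$.
\end{proposition}

\begin{proof}
Necessity is clear. For sufficiency we adapt the matrix argument of \cite{GLR,DMO2}. We may assume that $A^k=0\ne A^{k-1}$ and that all powers of $A$ have closed range. Let $Y$ be the inclusion of $M=(\ker A^{k-1})^\perp$, and put $\mu_j=Y^*HA^jY$. Since $HA^{k-1}$ is selfadjoint with closed range, $\mu_{k-1}$ is invertible. Replacing $Y$ by $Y|\mu_{k-1}|^{-1/2}$ makes $\mu_{k-1}$ a selfadjoint unitary $E$.

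For $i=1,\dots,k-1$ in turn, replace $Y$ by $Y-\frac12A^iYE\mu_{k-1-i}$. This annihilates $\mu_{k-1-i}$ and keeps the $\mu_j$ with larger $j$. At the end $[A^{k-1}Y\ \cdots\ AY\ \ Y]$ has the Gram matrix $\widetilde I_k\otimes E$. Its range is therefore a closed invariant subspace with an invariant $H$-orthogonal complement. We have $A^{k-1}=0$ on the complement, since $\HH=YM+\ker A^{k-1}$. By induction the pair is affiliated with a model.

In the ungraded case choose an orthonormal basis of eigenvectors of $E$, real in the real case. In the graded case choose an orthonormal basis $\{g\}$ of $M\cap\HH_\lambda$ and add the vectors $Eg$. In the real graded case $x\mapsto E\overline x$ is a conjugation on $M\cap\HH_\lambda$, so we can arrange $Eg=\overline g$. The chains generated by these vectors form a canonical basis.
\end{proof}

In particular, having a canonical basis passes to direct summands and to pairs with a similar operator.

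\subsection{Splitting off blocks}

Following \cite{DMO2}, we write $\Theta$ for any quantity $K\theta$. When $\theta$ is the distance to a model, $K$ depends only on the bound $n$ for the sizes. A pair is {\bf close} to a model if $\theta$ is below a threshold depending only on $n$. Such a pair need not be nilpotent.

\begin{lemma}{\bf (Splitting)}\label{split}
Let $\bA$ be close to a model. Let $M\subset M_k$ be a closed subspace invariant under $E_k$ (and under $\Gamma$ and the conjugation, if present). Let $E=E_k|_M$, and let $Y_0$ be the inclusion of $M$. Then there is $Y$ with $\|Y-Y_0\|\le\Theta$ and
\begin{equation}\label{moments}
Y^*HA^jY=0\quad(j<k-1),\qquad Y^*HA^{k-1}Y=E.
\end{equation}
The space $\HH$ is the direct sum of $V_1=\sum_{i<k}A^iYM$ and its $H$-orthogonal complement $V_2$. After an affiliation $S$ with $\|S-I\|\le\Theta$, the compressions of $\bA$ to $V_1$ and $V_2$ are within $\Theta$ of the summand of the model generated by $M$ and of the complementary summand. For fixed $M$, the operator $S$ depends continuously on $\bA$.

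If $A^kY_0=0$, then $V_1$ and $V_2$ are invariant, and the first compression becomes equal to its model.
\end{lemma}

\begin{proof}
Put $Y=Y_0+\sum_{i<k}A^iY_0EG_i$ with selfadjoint $G_i$, which are taken real in the real case and anticommuting with $\Gamma$ in the graded case. For $j<k$,
$$Y^*HA^jY=\delta_{j,k-1}E+2G_{k-1-j}+R_j(G).$$
Here $\|R_j(0)\|\le\Theta$, and $R_j$ has Lipschitz constant at most $K(\theta+r)$ on the ball $\max\|G_i\|\le r$. The contraction principle solves \eqref{moments} with $\|G_i\|\le\Theta$, continuously in $\bA$.

Let $Z=[A^{k-1}Y\ \cdots\ Y]$ and $\Pi=I-Z(Z^*HZ)^{-1}Z^*H$. Then $\Pi$ is the projection onto $V_2$ along $V_1$. Both operators are within $\Theta$ of their counterparts $Z_0,\Pi_0$ for the model, and we take $S=ZZ_0^*+\Pi\Pi_0$. If $A^kY_0=0$, then $A^kY=0$, so $AZ=Z(J_k(0)\otimes I)$ and $Z^*HZ=\widetilde I_k\otimes E$.
\end{proof}

\section{Existence of a Canonical Basis for Stable Pairs}

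We use two known theorems.

\begin{proposition}[\cite{V76}; the real case is in \cite{K80}]\label{voic}
Let $\mathfrak A$ be a separable unital $C^*$-algebra of operators on a separable real or complex Hilbert space $\HH$. Let $\rho$ be a unital representation of $\mathfrak A$ on a separable space $\HH'$ that vanishes on the compact operators in $\mathfrak A$. Then there are unitary operators $U_j:\HH\to\HH\oplus\HH'$ with $\|U_j^*(X\oplus\rho(X))U_j-X\|\to0$ for all $X\in\mathfrak A$.
\end{proposition}

\begin{proposition}[\cite{A76}]\label{apostol}
Let $B$ act on a separable complex Hilbert space. If the map $X\mapsto BX-XB$ on the bounded operators has closed range, then $B$ is algebraic.
\end{proposition}

\begin{theorem}{\bf (Stability forces a canonical basis)}\label{forces}
An affiliation stable pair $\bA_0$ on a separable space has a canonical basis.
\end{theorem}

\begin{proof}
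Assume $\dim\HH=\infty$. In the real case we work on the underlying real space. Let $\mathcal O$ be the set of pairs on $\HH$ affiliated with $\bA_0$.

{\bf Step 1 (Stability extends to the closure of $\mathcal O$).}
Let $\delta(\kappa)\le\kappa$ be as in the definition, with $\kappa$ small. Let $\bA\in\overline{\mathcal O}$ have $\theta<\delta(\kappa)$. Take $\bA_j\to\bA$ in $\mathcal O$, and $S_j$ with $\bA_j\cdot S_j=\bA_0$ and $\|S_j-I\|<\kappa$. Then $\bA\cdot S_j\to\bA_0$. So an affiliation within $\kappa$ of $I$ moves $\bA$ to a point of $\overline{\mathcal O}$ within $\delta(\kappa/2)$ of $\bA_0$. Repeat this with $\kappa/2,\kappa/4,\dots$. The product $S$ of these affiliations converges, $\|S-I\|\le e^{2\kappa}-1$, and $\bA\cdot S=\bA_0$.

Now apply Proposition \ref{voic} to an algebra containing $A_0$ and $H_0$. The pairs $\bB_j=(\bA_0\oplus\rho(\bA_0))\cdot U_j$ tend to $\bA_0$. They lie in $\overline{\mathcal O}$, since $\bB_j=\lim_i\bA_0\cdot U_i^*U_j$. Hence for large $j$
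\begin{equation}\label{absorb}
\bB_j\cdot S_j=\bA_0,\qquad S_j\to I .
\end{equation}

{\bf Step 2 (Closed ranges).}
Suppose that $p(A_0)$ does not have closed range, and let $P$ be the orthogonal projection onto its kernel. There are orthonormal $x_i$ with $Px_i=0$ and $p(A_0)x_i\to0$. A limit of the states $\langle\,\cdot\,x_i,x_i\rangle$ on $C^*(I,A_0,H_0,P)$ vanishes on compact operators. Its GNS representation $\rho$ has a unit vector $\xi$ with $p(\rho(A_0))\xi=0$ and $\rho(P)\xi=0$.

The unit vectors $y_j=U_j^*(0,\xi)$ then satisfy $Py_j\to0$. But $y_j\in\ker p(B_j)=S_j\ker p(A_0)$ by \eqref{absorb}, so $\|Py_j\|\to1$. This is a contradiction.

{\bf Step 3 ($A_0$ is algebraic).}
Let $\rho$ be faithful modulo the compact operators, and put $\bB=(B,G)=\rho(\bA_0)$. By \eqref{absorb} for $\rho\oplus\rho$, the pair $\bC=\bA_0\oplus\bB\oplus\bB$ is affiliated with $\bA_0$, and so it is affiliation stable. We claim that $X\mapsto BX-XB$ has closed range; the argument is modelled on the one for similarity orbits \cite{AFHV}.

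If not, there are $X_j$ of norm at most $2$, at distance $1$ from the commutant of $B$, with $BX_j-X_jB\to0$. The operators
$$Z_j=0\oplus\begin{bmatrix}0&X_j\\-G^{-1}X_j^*G&0\end{bmatrix}$$
are skew-adjoint in the indefinite inner product of $\bC$, and asymptotically commute with $C=A_0\oplus B\oplus B$. Fix $t>0$ with $\|e^{tZ_j}-I\|\le\frac12$ for all $j$. Then $\bC\cdot e^{tZ_j}\to\bC$, so there are $S_j\to I$ such that $e^{tZ_j}S_j$ commutes with $C$. The operator $t^{-1}\log(e^{tZ_j}S_j)$ also commutes with $C$, and its distance from $Z_j$ tends to $0$. Its $(2,3)$ entry commutes with $B$, which contradicts the choice of $X_j$.

By Proposition \ref{apostol}, applied in the real case to the complexification, $p(B)=0$ for a real polynomial $p\ne0$. So $p(A_0)$ is compact. It has finite rank by Step 2, and therefore $A_0$ is algebraic. Proposition \ref{exist} completes the proof.
\end{proof}

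\section{Instability of Canonical Bases}

\subsection{Elementary moves}

For $k\ge l\ge1$ consider the following {\bf moves}, in which a block of size $0$ is discarded:
\begin{align}
k^\e,\ l^{-\e}&\ \to\ (k+1)^{-\e},\ (l-1)^{\e},\label{ma}\\
k^\e,\ l^{\eta}&\ \to\ (k+1)^{\e},\ (l-1)^{\eta}&&\text{if }(-1)^k\e\ne(-1)^l\eta,\label{mb}\\
k^\e,\ l^{\eta}&\ \to\ (k+2)^{\e},\ (l-2)^{\eta}&&\text{if }l\ge2.\label{mc}
\end{align}
Passing to $(A,-H)$ reverses all signs and preserves each move. Passing to $(-A,-H)$ reverses the signs of odd blocks, interchanges \eqref{ma} and \eqref{mb}, and preserves \eqref{mc}. These symmetries generate the sign reversals in the definition of rigidity.

For complex matrices the next two lemmas go back to Djokovi\'c \cite{Dj}; see also \cite{O91} for the role of the signs. We include proofs that cover the real case.

\begin{lemma}\label{moves}
The pair on the left of a move is a limit of real pairs affiliated with the pair on its right.
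\end{lemma}

\begin{proof}
By symmetry it suffices to treat \eqref{mc} and \eqref{ma}; in the latter put $\eta=-\e$. Let $t>0$. For \eqref{mc} put
$$Q_t(z)=\begin{bmatrix}\e z^{-k}&\e tz^{-k-1}\\ \e tz^{-k-1}&\e t^2z^{-k-2}+\eta z^{-l}\end{bmatrix}.$$
For \eqref{ma}, according as $k+l$ is odd or even, let $Q_t(z)$ be
$$\begin{bmatrix}\e z^{-k}(1-t^2/z)&tz^{-(k+l+1)/2}\\ tz^{-(k+l+1)/2}&-\e z^{-l}\end{bmatrix}
\quad\text{or}\quad
\begin{bmatrix}\e z^{-k}(1-t/z)&tz^{-(k+l+2)/2}\\ tz^{-(k+l+2)/2}&-\e z^{-l}(1+t/z)\end{bmatrix}.$$
In each case $\det Q_t=\e\eta z^{-k-l}$, and a diagonal entry has a pole of the highest order. Completing the square with this entry gives
$$Q_t=F^T\diag(\e'z^{-k'},\eta'z^{-l'})F,$$
where $F$ is real and analytic at $0$, and $k',l',\e',\eta'$ are the sizes and signs on the right of the move.

Let $(N,P)$ be the pair on the right, with generators $u_1,u_2$ (take $u_2=0$ if $l'=0$). Put $y_j=F_{1j}(N)u_1+F_{2j}(N)u_2$. The matrix with entries $[(z-N)^{-1}y_i,y_j]$ is the principal part of $Q_t$, which is $Q_t$ itself. It tends to $\diag(\e z^{-k},\eta z^{-l})$ as $t\to0$. Hence the Gram matrices of $P$ and $PN$ on the $k+l$ vectors $N^iy_1$ $(i<k)$ and $N^iy_2$ $(i<l)$ tend to those of the pair on the left. In particular, these vectors form a basis for small $t$.
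\end{proof}

\begin{lemma}\label{chain}
Let $D\ne D'$ be finite collections of blocks such that $v=D'-D$ satisfies \eqref{order}. Then a sequence of moves transforms $D$ into $D'$.
\end{lemma}

\begin{proof}
Put $e(j,\pm)=r_j^\pm(v)$. From \eqref{r},
\begin{equation}\label{invert}
D(k^\e)\ \ge\ -v(k^\e)=e(k,+)+e(k,-)-e(k-1,\e)-e(k+1,-\e).
\end{equation}
The equality determines $e$ from $v$, and gives the effect of the moves on the numbers $r_j^\pm$:
\begin{itemize}
\item Let $\sigma_j$ be a constant or alternating sequence of signs. On $k^{-\sigma_{k+1}},l^{\sigma_{l+1}}$ the move \eqref{ma}, respectively \eqref{mb}, adds $1$ exactly at $(j,\sigma_j)$, $l\le j\le k$.
\item The move \eqref{mc} adds $1$ exactly at $(j,\pm)$ for $l\le j\le k$, at $(k+1,\e)$, and at $(l-1,-\eta)$.
\end{itemize}
By induction on $\sum e(j,\pm)$, it suffices to find a move on $D$ that adds only at places where $e>0$. Let $\omega=\max e>0$.

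Suppose first that $e(j,+)=e(j,-)=\omega$ for some $j$. Let $[l,k]$ be a maximal interval of such $j$. Choose $\eta,\e$ with $e(l-1,\eta)<\omega$ and $e(k+1,-\e)<\omega$. By \eqref{invert}, $D$ contains $l^\eta$ and $k^\e$, and two copies if they coincide. If $e(l-1,-\eta)$ and $e(k+1,\e)$ are positive, use \eqref{mc}. Otherwise both choices of $\eta$, or of $\e$, were possible. Then $D$ contains $l^+,l^-$ or $k^+,k^-$, and we apply \eqref{ma} to them.

In the remaining case let $s$ be the least index with $e(s,\sigma_s)=\omega$ for some sign $\sigma_s$. Choose $\sigma_{s+1}$ with $e(s+1,-\sigma_{s+1})<\omega$, and extend $\sigma$ with period $2$. Put $f_j=e(j,\sigma_j)$ and $g_j=e(j,-\sigma_j)$. Let $[p,q]\ni s$ be a maximal interval on which $f>0$. Summing \eqref{invert} gives
$$\sum_{k=s}^qD(k^{-\sigma_{k+1}})\ge \omega+g_q-g_{s-1}>0,\qquad
\sum_{l=p}^sD(l^{\sigma_{l+1}})\ge \omega+g_p-g_{s+1}>0 .$$
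So a move of the first kind is available with $p\le l\le k\le q$.
\end{proof}

\subsection{Loops}

With infinite multiplicities the proportions in which blocks are used no longer matter. For sets of blocks write $\Sigma\Rightarrow\Sigma'$ if
$$\Sigma=\Xi\cup\supp D,\qquad \Sigma'=\Xi\cup\supp D',$$
where a nonempty sequence of moves transforms the finite collection $D$ into $D'$. The set $\Xi$ may meet $\supp D$, so each block used in a step may be kept or dropped. By Lemma \ref{moves}, the model with countably many copies of each block of $\Sigma$ is then a limit of pairs affiliated with the corresponding model for $\Sigma'$. A {\bf loop} is a chain $\Sigma\Rightarrow\dots\Rightarrow\Sigma$ with at least one step.

\begin{proposition}\label{loop}
A finite set $\Sigma$ that is not rigid has a loop.
\end{proposition}

\begin{proof}
We always keep the blocks of $\Sigma$, and drop any other block when it is used for the last time. We need three derived steps.
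\begin{itemize}
\item[(P)] $k^\e,l^\eta\Rightarrow(k+2p)^\e,(l-2q)^\eta$ for $p,q\ge1$ and $k\ge l\ge2q$. Apply \eqref{mc} once to each couple formed from $q$ copies of $k^\e$ and $p$ copies of $l^\eta$. The two inputs may coincide.
\item[(O)] $k^\e,l^{-\e}\Rightarrow(k+1)^\sigma,(l-1)^{-\sigma}$ for either sign $\sigma$, if $k-l\ge0$ is even. This is \eqref{ma} or \eqref{mb}.
\item[(C)] $d^\sigma,l^{-\sigma}\Rightarrow\dots\Rightarrow c^\sigma$ for odd $l\le d<c$. If $l>1$, use (P) to get $d^\sigma,l^{-\sigma}\Rightarrow c^\sigma,1^{-\sigma}$. If $d>1$, use (P) to get $d^\sigma,d^\sigma\Rightarrow c^\sigma,1^\sigma$. Finally $1^+,1^-\Rightarrow c^\sigma$, because by \eqref{ma} and \eqref{mb} a suitable block of size $1$ enlarges any block by one and gives it either sign.
\end{itemize}

{\bf Step 1 (Blocks of one sign).}
Suppose that the sizes of the blocks of one sign are not admissible. Then their parity word has a subsequence $ee$, $ooo$, $eoo$ or $oeo$. We omit the common sign. For $ee$, with sizes $b<c$, (P) gives the loop $b,b\Rightarrow c,0$. In the other cases let the sizes be $a<b<c$. For $ooo$ use $b,b\Rightarrow c,a$, and for $eoo$ use $b,a\Rightarrow c,0$. For $oeo$, \eqref{mb} gives $b,a\Rightarrow b+1,a-1$. Then use $b+1,b\Rightarrow c,0$ if $b+1<c$, and $a-1,a-1\Rightarrow b,0$ if $a>1$.

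From now on assume that $\Sigma$ has no loop, and let $c^\sigma\in\Sigma$ have the largest size. If blocks of size less than $c$ and of equal parity always have equal signs, we can make them all negative. Then Step 1 shows that (R1) holds.

{\bf Step 2 (Opposite signs).}
Otherwise $\Sigma$ contains $a^{-\e},b^\e$ with $a\le b<c$ and $b-a$ even. We claim that for every such couple
\begin{equation}\label{couple}
c=b+1,\qquad a\ge2,\qquad c^{-\sigma}\notin\Sigma .
\end{equation}

If $b,c$ are even, one of the two blocks has sign $\sigma$, and Step 1 gives a loop.

Let $b,c$ be odd. If $\e=\sigma$, then (C) is a loop. If $\e=-\sigma$, use $a^\sigma,a^\sigma\Rightarrow c^\sigma,1^\sigma$ when $a>1$. Then \eqref{ma} and \eqref{mb} give $b^{-\sigma},1^\sigma\Rightarrow(b+2)^\sigma$. If $b+2<c$, finish the loop by applying (C) to $(b+2)^\sigma,b^{-\sigma}$.

So $c-b$ is odd, and (O) produces $(b+1)^\sigma,(a-1)^{-\sigma}$. Let $c>b+1$. For odd $c$ these blocks are removed by (C). For even $c$ they are turned into $c^\sigma$ and $0$ by (P), where $(b+1)^\sigma$ is used twice if $a=1$. Hence $c=b+1$. If $a=1$, then (O) itself is a loop. Finally let $a\ge2$ and $c^{-\sigma}\in\Sigma$. For even $c$, (P) turns $(a-1)^{-\sigma}$ into $c^{-\sigma}$ and $0$. For odd $c$, use (O) with both signs and remove $(a-1)^\pm$ by (C). This proves \eqref{couple}.

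{\bf Step 3 (The other blocks).}
Normalize the signs so that $a^-,b^+,c^+\in\Sigma$. We exclude three kinds of further blocks.

Suppose that there is a third block of the parity of $b$. If it is positive, \eqref{couple} forces $a=b$, and we reverse the signs of this parity. So we may assume that $\Sigma$ contains $b^+$ and two negative blocks of sizes $a_1<a_2$ of this parity, with $a_1\ge2$ by \eqref{couple}. They are odd by Step 1. Then $a_1^-,a_1^-\Rightarrow a_2^-,1^-$ and $b^+,1^-\Rightarrow c^+$ form a loop.

Suppose that $l^+\in\Sigma$ with $c-l>0$ even. Then $l$ is odd by Step 1. The steps $l^+,l^+\Rightarrow c^+,1^+$ (if $l>1$) and $b^+,1^+\Rightarrow c^+$ form a loop.

Suppose that $l^-\in\Sigma$ with $c-l$ even and $l\ge a-1$. By (O), $b^+,a^-\Rightarrow c^+,(a-1)^-$, which is a loop if $l=a-1$. If $l>a-1$, we remove $(a-1)^-$ as in Step 1: by the case $ee$ for $a-1,l$, or by the case $oeo$ for $a-1,a,l$.

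Thus all other blocks are negative, of sizes $l$ with $a-l$ odd and at least $3$. Together with Step 1 this gives (R2).
\end{proof}

\subsection{Proof of (a)$\Rightarrow$(c) in Theorems \ref{main1} and \ref{main2}}

For a nonempty set $\Sigma$ with largest size $c$ put $\widetilde\Sigma=\Sigma\cup\{c^+,c^-\}$. This set can be rigid only through (R1), and in an admissible word all letters before the last one are equal. Therefore
\begin{equation}\label{tilde}
\widetilde\Sigma\text{ is rigid}\iff
\begin{cases}\text{the sizes of $\Sigma$ form an admissible set, and}\\
\text{its blocks of size less than $c$ have one sign.}\end{cases}
\end{equation}

Either kind of stability implies affiliation stability. By Theorem \ref{forces} we may assume that $\bA_0$ is a canonical form. Call a pair {\it allowed} if it is affiliated with $\bA_0$ (for Theorem \ref{main1}), or if its operator is similar to $A_0$ (for Theorem \ref{main2}).

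Suppose that (c) fails. We claim that $\bA_0=\bC\oplus\bD_0^{(s)}$ with $s\in\{1,\infty\}$, where $\bD_0$ is a limit of matrix pairs $\bD_t$ with the same spectrum and a fixed different Jordan form, and each $\bA_t=\bC\oplus\bD_t^{(s)}$ is a limit of allowed pairs.
\begin{itemize}
\item Let a nonreal $\lambda$ have essential sizes $b<c$. The sum $X_0$ of $c$ blocks $J_b(\lambda)$ is a limit of matrices $X_t$ similar to the sum of $b$ blocks $J_c(\lambda)$, by the dominance order for Jordan forms. Take $\bD_t=\big(X_t\oplus X_t^*,\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]\big)$, and in the real case add its complex conjugate.
\item In Theorem \ref{main1}, let the set $\Sigma$ of essential blocks at a real eigenvalue fail to be rigid. The first step of a loop gives $\bD_t$, with $s=\infty$. The remaining steps show that $\bA_t$ is a limit of pairs affiliated with $\bA_0$.
\item In Theorem \ref{main2}, let $\widetilde\Sigma$ fail to be rigid. No move in its loop uses a block of size $c$, since this would raise the largest size, which never decreases. So the same steps can be started from $\Sigma$, keeping $\Sigma$ throughout. They end in a subset of $\widetilde\Sigma$, and we argue as in the previous case.
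\item In Theorem \ref{main2}, let $v$ be an exchange. Apply Lemmas \ref{chain} and \ref{moves} to its negative and positive parts.
\end{itemize}

For some $p(z)=(z-\lambda)^j$ the rank of $p(D_t)$ exceeds that of $p(D_0)$. So, given $\tau>0$, the spectrum of $|p(A_t)|$ meets $(0,\tau)$ for small $t$. This persists under small perturbations of $A_t$, and hence holds for allowed pairs arbitrarily near $\bA_0$. But $p(A_0)$ has closed range, so for small $\tau$ it fails for every $SA_0S^{-1}$ with $\|S-I\|\le\frac12$. Thus $\bA_0$ is not stable. \qed

\section{Rigid Sets of Blocks}

In this section pairs are complex and ungraded, and the space need not be separable.

\subsection{The compressed resolvent}

Let $\bA$ be close to a model, so that $\sigma(A)\subset\{|z|<\frac12\}$. Let $M=\bigoplus M_k$, and let $X:M\to\HH$ be the inclusion, or any operator within $\Theta$ of it. Put
$$Q(z)=X^*H(z-A)^{-1}X,\qquad
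\mathcal B(z)=\begin{bmatrix}z-A&X\\X^*H&0\end{bmatrix}.$$
For the model, back substitution shows that $\mathcal B(z)$ is invertible for every $z$, and that the $(2,2)$ entry of its inverse is $-\bigoplus z^kE_k$. So for $\bA$ the function $W(z)=-(\mathcal B(z)^{-1})_{22}$ is analytic in $|z|<2$. By the Schur complement formula,
\begin{equation}\label{W}
\Big\|W(z)-\bigoplus z^kE_k\Big\|\le\Theta,\qquad W(z)=Q(z)^{-1}\quad\text{for }z\notin\sigma(A).
\end{equation}
In particular, $W(z)$ is selfadjoint for real $z$.

Surjectivity is an open condition, so every $x\in\HH$ can be written as $\sum_{i<n}A^iXu_i$. Put $u(z)=\sum z^iu_i$. Then $Xu(z)=x+(z-A)\xi(z)$ with a polynomial $\xi$. Hence, for fixed $x$, for $w\in M$ and for $z\in[-1,1]\setminus\sigma(A)$,
\begin{multline}\label{test}
\langle Q(z)(u(z)-w),u(z)-w\rangle\\
=[(z-A)^{-1}(x-Xw),x-Xw]+O(1+\|w\|).
\end{multline}

\begin{lemma}\label{sign}
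Let $\bA$ be nilpotent and close to a model.
\begin{itemize}
\item[(i)] If all blocks $k^\e$ of the model have the same $\e$, then every block of $\bA$ has this sign. The same holds for the value of $(-1)^k\e$.
\item[(ii)] Let the model consist of blocks $b^-$ with $b$ odd. If $\bA$ has a canonical basis with all sizes at least $b$, then $A^b=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{W}, $\e Q(z)$ is invertible on $(0,1]$ and positive at $z=1$. So it is positive on $(0,1]$. If $g$ defined a block of sign $-\e$, then $\e[(z-A)^{-1}g,g]\to-\infty$ as $z\downarrow0$, contrary to \eqref{test} with $w=0$. For $(-1)^k\e$ use $[-1,0)$.

(ii) Here $W(z)$ is negative on $(0,1]$ and positive on $[-1,0)$, so $W(0)=0$. If $Xu=Ax$, then $\mathcal B(0)(x,u)=(0,X^*Hx)$, so $u=-W(0)X^*Hx=0$. Now write $A^bXu=\sum_{i<b}A^iXu_i$. If $i$ is the least index with $u_i\ne0$, then $Xu_i\in\ker A^i+\ran A$. This space equals $\ran A$ by the assumption on the sizes, so $u_i=0$ after all. Thus $A^bX=0$, and $A^b=0$.
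\end{proof}

\subsection{Pairs with a nonnegative power}

Suppose that $HA^k\ge0$. Then $A$ is symmetric for the semidefinite form $[A^kx,y]$. By the lemma of Krein and Lax \cite{L54}, it induces a selfadjoint operator on the associated Hilbert space, of norm at most the spectral radius of $A$. Hence for every operator $Y$ into $\HH$ and $|z|>\frac12$,
\begin{equation}\label{cauchy}
z^kY^*H(z-A)^{-1}Y=\sum_{j<k}z^{k-1-j}Y^*HA^jY+\int\frac{d\nu(t)}{z-t}.
\end{equation}
Here $\nu$ is a positive operator measure with compact support in $(-\frac12,\frac12)$ and total mass $Y^*HA^kY$. By the Cauchy--Schwarz inequality, $[A^kx,x]=0$ implies $A^kx=0$.

\begin{lemma}\label{wrong}
Let $\bA$ be close to a model whose blocks are negative and have sizes of parity opposite to $k$. If $HA^k\ge0$, then $A^k=0$.
\end{lemma}

\begin{proof}
Write the right side of \eqref{cauchy} for $Y=X$ as $\Phi(z)=p(z)+C(z)$, where $C$ is the integral. By analytic continuation, $\Phi W=W\Phi=z^kI$ for $|z|<2$ outside $\supp\nu$. Let $[\alpha,\beta]$ be the convex hull of $\supp\nu\cup\{0\}$.

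On $(\beta,1]$ the operator $\Phi$ is invertible, and $\Phi(1)$ is negative by \eqref{W}. So $\Phi\le0$ there, that is, $0\le C\le-p$. Likewise $\Phi(-1)$ is positive, and $-p\le C\le0$ on $[-1,\alpha)$. Thus $\Phi$ is bounded on both intervals.

If $\beta>0$, then $W(\beta)$ is invertible, so $\Phi$ continues analytically across $\beta$ with selfadjoint values on the real line. By the Stieltjes inversion formula $\beta\notin\supp\nu$, a contradiction. So $\beta=0$, and similarly $\alpha=0$. Now $C(z)=\nu(\{0\})/z$ is bounded, so $\nu=0$. Hence $A^kX=0$ and $A^k=0$.
\end{proof}

\begin{lemma}\label{decouple}
In Lemma \ref{split} let $HA^k\ge0$, and let $A_2=\Pi A|_{V_2}$. Then $[A_2^kx,x]\ge0$ on $V_2$. If $A_2^k=0$, then $V_1$ and $V_2$ are invariant under $A$.
\end{lemma}

\begin{proof}
For $x\in V_2$ the vector $Ax$ is $H$-orthogonal to $A^iYM$ for $i\le k-2$. By \eqref{moments} its component in $V_1$ lies in $YM$. So $Ax=A_2x+Y\varphi(x)$ with a linear map $\varphi$, and
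$$A^kx=A_2^kx+\sum_{i<k}A^iY\varphi(A_2^{k-1-i}x).$$
The sum lies in $V_1$, so $[A_2^kx,x]=[A^kx,x]$. If $A_2^k=0$, this gives $A^kx=0$, and the term $i=k-1$ gives $\varphi(x)=0$.
\end{proof}

The next lemma says that in the situation of (R2) blocks cannot grow without leaving a particular smaller block behind.

\begin{lemma}\label{trace}
Let $k\ge2$. Let $\bA$ be close to a model in which every block of size other than $k$ is negative and has size of parity opposite to $k$. If $HA^k\ge0$ and $\bA$ has no block $(k-1)^-$, then $A^k=0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{split} with $M=M_k$. By Lemmas \ref{decouple} and \ref{wrong}, $A_2^k=0$, and $V_1,V_2$ are invariant. So $A^kY=\sum_{i<k}A^iYC_i$ with bounded $C_i$. Together with \eqref{moments} this gives
$$Y^*H(z-A)^{-1}Y\Big(z^k-\sum_{i<k}z^iC_i\Big)=E.$$
By \eqref{cauchy} and analytic continuation, $\Phi\Psi=I$ off the real line, where
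$$\Phi(z)=E+\int\frac{d\nu(t)}{z-t},\qquad \Psi(z)=\Big(I-\sum_{i<k}z^{i-k}C_i\Big)E .$$
In the upper half-plane $\operatorname{Im}\Phi\le0$, and $\Psi^*=\Psi^*\Phi\Psi$ gives $\operatorname{Im}\Psi\ge0$. But $\Psi$ is a polynomial in $1/z$. Its coefficients are selfadjoint, since $\Psi=\Phi^{-1}$ for large real $z$. Hence $\Psi=E-F/z$ with $F\ge0$, that is,
$$A^kY=A^{k-1}YFE.$$
For $u\in M$ put $g=AYu-YFEu$. Then $A^{k-1}g=0$, and \eqref{moments} gives
$$[A^{k-2}g,g]=-\langle FEu,Eu\rangle .$$
Since there is no block $(k-1)^-$, we get $F=0$. So $A^k=0$ on $V_1$ too.
\end{proof}

\subsection{The rigidity theorem}

\begin{lemma}\label{R2}
Let $\Sigma$ satisfy (R2), with the signs normalized as in the definition. Let $\bA$ have a canonical basis with all blocks in $\Sigma$, and let it be close to a model with all blocks in $\Sigma\setminus\{(b+1)^+\}$. Then $A^b=0$.
\end{lemma}

\begin{proof}
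The canonical form of $\bA$ shows that $A^{b+1}=0$ and $HA^b\ge0$, and that there is no block $(a-1)^-$. If $a=b$, Lemma \ref{trace} applies. So let $a\le b-2$. Apply Lemma \ref{split} with $k=b$ and $M=M_b$, so that $E=I$. Put $\Delta=Y^*HA^bY\ge0$.

{\bf Step 1 ($Y$ reaches all positive blocks).}
A canonical basis of $\bA$ gives $\HH=\HH^+\dotplus\HH^-$, according to the signs of the blocks, and $A^a\HH^-=0$. Let $G=G_b\oplus G_{b+1}$ be the space of generators of $\HH^+$, with its norm in the canonical form. Let $\pi$ be the projection onto $G$ along $A\HH^++\HH^-$. We claim that $\pi Y:M_b\to G$ is invertible. The constants $C$ in this step may depend on $\bA$.

The form $[A^{b-1}x,y]$ vanishes when $x,y\in\ker\pi$. So
$$\|w\|^2=[A^{b-1}Yw,Yw]\le C\|\pi Yw\|\,\|w\|,$$
and $\pi Y$ is bounded below.

Write $x=\sum A^ig_i+x^-$ in the canonical coordinates, with $g_i\in G$ and $x^-\in\HH^-$. Let $g_b(z),g_{b+1}(z)$ be the two components of $\sum z^ig_i$. For $0<z\le1$,
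$$[(z-A)^{-1}x,x]=z^{-b}\|g_b(z)\|^2+z^{-b-1}\|g_{b+1}(z)\|^2+O(z^{-a}\|x\|^2).$$
Since $\sum z^ig_i=\pi x+O(z\|x\|)$ and $a\le b-2$, we obtain
\begin{equation}\label{lower}
z^b[(z-A)^{-1}x,x]\ge\tfrac12\|\pi x\|^2-Cz^2\|x\|^2 .
\end{equation}

In the definition of $Q$ take $X=Y$ on $M_b$ and the inclusion on the other $M_k$. For $0<z\le1$ the operator $Q(z)$ is invertible, and its corner on $M_b$ is $z^{-b}(I+\Delta/z)$, which is positive and invertible. So the Schur complement of this corner is invertible on $(0,1]$. It is negative at $z=1$ by \eqref{W}, and hence on all of $(0,1]$.

Therefore, for a fixed $x$, there is $w=w(z)\in M_b$ that makes the left side of \eqref{test} nonpositive. By \eqref{lower},
$$\|\pi x-\pi Yw(z)\|\le C_xz\,(1+\|w(z)\|).$$
As $\pi Y$ is bounded below, $w(z)$ stays bounded for $z\downarrow0$, and $\pi Yw(z)\to\pi x$. This proves the claim. It follows that
\begin{equation}\label{onto}
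\HH=YM_b+A\HH+\HH^- .
\end{equation}
It also follows that $\Delta$ has closed range, since $\langle\Delta w,w\rangle$ is the squared norm of the $G_{b+1}$ component of $\pi Yw$.

{\bf Step 2 (The compression to $V_2$).}
Let $\mathcal Z=\Pi A^bYM_b$. Write
$$A^bY=\Pi A^bY+\sum_{i<b}A^iYC_i.$$
Multiplying by $Y^*H$ gives $C_{b-1}=\Delta$. Multiplying by $\Pi A$ then gives $A_2\Pi A^bY=-\Pi A^bY\Delta$. Now $A^bY$ vanishes on $\ker\Delta$, and $M_b=\ker\Delta\oplus\ran\Delta$. Hence
$$A_2\mathcal Z=\mathcal Z .$$
Moreover, $A_2\Pi x-\Pi Ax\in\mathcal Z$ for every $x$. So $A_2^a\Pi\HH^-\subset\mathcal Z=A_2^a\mathcal Z$, that is, $\Pi\HH^-\subset\ker A_2^a+\mathcal Z$. Applying $\Pi$ to \eqref{onto} now gives $V_2=\ker A_2^a+A_2V_2$.

By iteration, every $x\in V_2$ has the form $x_0+A_2^{(b-a)/2}x_1$ with $A_2^ax_0=0$. By Lemma \ref{decouple},
$$[A_2^ax,x]=[A_2^bx_1,x_1]\ge0 .$$
Next, if $A_2^lg=0$, then $g$ is $H$-orthogonal to $A_2^l\mathcal Z=\mathcal Z$, and so to $A^bYM_b$. Thus $Ag\in V_2$, and by induction $A^ig=A_2^ig$ for all $i$. So every block of the compression is a block of $\bA$. In particular, the compression has no block $(a-1)^-$.

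{\bf Step 3 (Conclusion).}
The compression is close to a model with negative blocks and sizes in $L$. Lemma \ref{trace} with $k=a$ gives $A_2^a=0$. By Lemma \ref{decouple}, $V_1$ and $V_2$ are invariant. On $V_1$ the pair is nilpotent and close to a model with blocks $b^+$. By Lemma \ref{sign}(i) it has no block $(b+1)^+$. Hence $A^b=0$.
\end{proof}

\begin{theorem}{\bf (Rigidity)}\label{rigid}
Let $\bA$ have a canonical basis and be nilpotent and close to a model with all blocks in a finite set $\Sigma$. Assume one of the following.
\begin{itemize}
\item[(i)] $\Sigma$ is rigid, and all blocks of $\bA$ lie in $\Sigma$.
\item[(ii)] $\widetilde\Sigma$ is rigid, and all block sizes of $\bA$ are sizes of $\Sigma$.
\end{itemize}
Then $\bA$ is affiliated with the model.
\end{theorem}

\begin{proof}
Let $c$ be the largest size in $\Sigma$, and normalize the signs. Since $A^c=0$, Lemma \ref{split} splits off all blocks of size $c$ of the model. So we may assume that the model has none.

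(i) The blocks of $\Sigma$ of size less than $c$ again form a rigid set. By induction it suffices to show that $\bA$ now has no block of size $c$. Under (R2) this is Lemma \ref{R2}.

Under (R1) all blocks of the model are negative, so Lemma \ref{sign}(i) excludes $c^+$. Suppose that $c\in L$. If $L=\{c\}$, the space is zero. If $L$ has the word $oe$, $eo$ or $ooe$, the second statement of Lemma \ref{sign}(i) excludes $c^-$. For the word $oo$ use Lemma \ref{sign}(ii).

(ii) All blocks of the model are negative, and hence so are those of $\bA$. Thus they lie in $\widetilde\Sigma$, and (i) applies.
\end{proof}

\section{Stability of FO, FOCS and RC Bases}

\begin{proof}[Proof of (c)$\Rightarrow$(b) in Theorems \ref{main1} and \ref{main2}]
Affiliation by a fixed $T_0$ is a bi-Lipschitz map, so we may assume that $\bA_0$ is a canonical form. Let $\bA$ be as in (b), with $\theta$ small.

{\bf Step 1 (Separating the eigenvalues).}
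The operators $A$ and $A_0$ have the same spectrum, and their Riesz projections $P_\lambda,P_\lambda^0$ differ by at most $K\theta$. After affiliation by $\sum_\lambda P_\lambda P_\lambda^0$ the spectral subspaces coincide. We may therefore assume that $\bA_0$ is a single model, graded or not, and that $\bA$ is nilpotent and close to it. In the ungraded case let $\Sigma$ be the set of essential blocks of $\bA_0$.

{\bf Step 2 (Reduction to matrices).}
We claim that for $k=n,n-1,\dots,0$, after an affiliation within $\Theta$ of $I$,
$$\bA=\bC\oplus\bB,\qquad \bA_0=\bC\oplus\bB_0,$$
where $\bB_0$ is a model with finitely many blocks of size greater than $k$. This is trivial for $k=n$. Assume it for some $k\ge1$. We first show that $B^k$ has finite rank, which is clear if $\bB$ acts on a finite-dimensional space.

In the graded case let $c$ be the essential size. For $k\ge c$ the operator $A^k$ has finite rank. For $k<c$ the space of $\bB$ is finite-dimensional.

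In the ungraded case apply a faithful unital representation $\rho$ of the Calkin algebra. Then $\rho(\bB_0)$ is a model whose blocks lie in $\Sigma$ and have size at most $k$, and $\rho(\bB)$ is within $\Theta$ of it. The pair $\bB$ has a canonical basis by Proposition \ref{exist}. Applying $\rho$ to the corresponding affiliation shows that $\rho(\bB)$ has one too, and that its blocks are the essential blocks of $\bB$. These are essential blocks of $\bA$. So Theorem \ref{rigid} applies: case (i) for Theorem \ref{main1}, and case (ii), by \eqref{tilde}, for Theorem \ref{main2}. It gives $\rho(B)^k=0$. Thus $B^k$ is compact with closed range, and has finite rank.

Let $M_k$ be the space of generators of size $k$ in $\bB_0$. Put $M'=M_k\cap\ker B^k$ and $M=M'\cap E_kM'$. Then $M$ has finite codimension in $M_k$, and Lemma \ref{split} splits off the blocks that it generates. This proves the claim for $k-1$.

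{\bf Step 3 (The two matrices are similar).}
For $k=0$, both $\bB$ and $\bB_0$ are pairs of matrices. They have the same number of blocks of each size that is not essential, because finite multiplicities can be cancelled. In the graded case at most one size remains, and comparing dimensions shows that $B$ is similar to $B_0$.

In the ungraded case write $\bB=(B,G)$ and $\bB_0=(B_0,G_0)$. Let $v$ be the multiplicity function of $\bB$ minus that of $\bB_0$. The nonzero eigenvalues of $G_0B_0^j$ are $\pm1$, and $\|GB^j-G_0B_0^j\|\le\Theta<1$. Hence $v$ satisfies \eqref{order}. Suppose that $v\ne0$.

In Theorem \ref{main2}, $v$ is then an exchange, which is excluded by (c). In Theorem \ref{main1}, $\bA$ and $\bA_0$ have equal multiplicities, so $v$ is supported in $\Sigma$. By Lemmas \ref{chain} and \ref{moves}, the model given by the negative part of $v$ is a limit of pairs affiliated with the model given by its positive part. This contradicts Theorem \ref{rigid}(i). So $v=0$.

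{\bf Step 4 (The Lipschitz bound).}
Apply Lemma \ref{split} to $\bB$ with $M=M_k$ for $k=n,\dots,1$. At each stage the remaining matrix is similar to the remaining model, by cancellation, so its $k$th power is zero. At the end $\bB$ has become $\bB_0$. The product of the affiliations used in Steps 1, 2 and 4 satisfies \eqref{lip}. It is real in the real case, and the constants do not involve the multiplicities.

{\bf Step 5 (A continuous choice).}
After Step 1, apply Lemma \ref{split} directly to $\bA$ with the whole space $M=M_k$, for $k=n,\dots,1$. At stage $k$ we have a pair $\bC\oplus\bB$ with $\|B^k\|\le\Theta$. By Step 4 this pair is affiliated with the model by an operator within $\Theta$ of $I$. So the spectrum of $|C^k\oplus B^k|$ avoids $(0,\frac12)$, and therefore $B^k=0$. Thus the procedure runs to the end. It yields an $S$ that satisfies \eqref{lip} and depends continuously on $\bA$.
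\end{proof}

In particular, let $T_0$ give an FO basis of $\bA_0$, or in the real case a $\gamma$-FOCS or RC basis. Under condition (c) of either theorem, and for the perturbations allowed in it, $T=ST_0$ gives a basis of the same kind for $\bA$, with the same canonical form, and
$$\|T-T_0\|\le K\|T_0\|\,\big(\|A-A_0\|+\|H-H_0\|\big).$$

\end{document}
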